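# Entangled Weights at Any Polynomial Width: Stable Recovery in Random Deep Neural Networks from Nearly Minimal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler, Fornasier, Klock and Rauchensteiner approximate the entangled weights of a deep network with $D$ inputs, $m$ neurons and $m_L$ outputs from $O(D^2m)$ samples. Their guarantee needs a spectral assumption and $m<1.24D$, while their experiments reach $m\approx Dm_L$. We prove that $m$ can be any fixed power of $D$, without a spectral assumption, for Gaussian networks of fixed depth with comparable hidden widths, random shifts, and activations such as tanh, sigmoid or softplus. For every $\delta>0$, a polynomial-time algorithm uses $(D+m)m^{1+\delta}$ nonadaptive samples of inverse polynomial precision. It returns the depth and the directions of the entangled weights up to error $m^{-c}$, each with its correct layer. One output suffices for all but a vanishing fraction of the neurons, and a constant number of outputs suffices for all of them. For pyramidal networks with bounded activation and boundedly many outputs, the sample size is optimal up to a factor $O(m^\delta\log m)$.

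## 1 Introduction

Deep neural networks are a standard tool in machine learning and scientific computing, yet little is known about how to read off their parameters from their input-output behaviour. We study this question for feedforward networks $f=y^{[L]}:\mathbb R^D\to\mathbb R^{m_L}$ given by
$$y^{[0]}=x,\qquad z^{[\ell]}=W_\ell^\top y^{[\ell-1]}+\tau_\ell,\qquad y^{[\ell]}=g(z^{[\ell]}),$$
where $W_\ell\in\mathbb R^{m_{\ell-1}\times m_\ell}$ and $m_0=D$. Put $G_\ell=\operatorname{diag}(g'(z^{[\ell]}))$. The *entangled weights* [8, 10] of layer $\ell$ are the columns of
$$V_\ell(x)=W_1G_1W_2\cdots G_{\ell-1}W_\ell .$$
Equivalently, the entangled weight of neuron $i$ is $v_i(x)=\nabla_x z_i$. In a pyramidal network, that is, one with $D\ge m_1\ge\dots\ge m_L$, full-rank matrices $V_\ell(x^*)$ determine $f$ up to scalings and shifts [8, Proposition 3].

### 1.1 Scope of the paper: random networks of polynomial width

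Let $n=m_1+\dots+m_{L-1}$ be the number of hidden neurons, so that $m=n+m_L$. Fix an integer $A\ge1$ and $\sigma>0$. We assume the following.

**(A1)** $L\ge2$, every hidden layer has at least $n/A$ neurons, $n^{1/A}\le D\le n^A$, and $1\le m_L\le n$. In particular $L\le A+1$.

**(A2)** All parameters are independent. The entries of $W_\ell$ are $\mathcal N(0,1/m_{\ell-1})$ and the shifts are $\mathcal N(0,\sigma^2)$.

**(A3)** $g$ is smooth and each derivative of order at least one is bounded. For every $k\ge2$ there are $r_1\ge 2k$ and $C_g$ such that, for all $t$, both $g'(t)$ and the $(k+1)$-st singular value of
$$\big(g^{(r+s)}(t)\big)_{0\le s\le k,\ k\le r\le r_1}$$
are at least $e^{-C_g(1+|t|)}$.

Lemma 2 verifies (A3) for tanh, the logistic sigmoid and softplus. The network need not be pyramidal.

### 1.2 State of the art

Identifiability of deep networks from all their values goes back to Fefferman [7]; see also [18]. The closest earlier work is [8], which extends [10] to any depth. It approximates $\operatorname{span}\{v_i\otimes v_i\}$ by principal component analysis of Hessians at random points $X$ near $x^*$ (Theorem 4 there), and then looks for rank-one matrices near this space (Theorem 10).

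Both steps restrict the width. Taking traces in the frame condition of Theorem 10 gives $m<1.24D$. Theorem 4 assumes $\alpha>2\bar C^2m_LD\|X-x^*\|_{\psi_2}^2$, where $\alpha$ is the $m$-th eigenvalue of the second moment matrix of the Hessians and $\bar C$ depends on the norms of the weights. Let $\mathrm{Lip}$ be the Lipschitz constant of the Hessians in Frobenius norm. Projecting out the $m_L$ Hessians at $x^*$ gives
$$(m-m_L)\alpha\le m_L\,\mathrm{Lip}^2\,\mathbb E\|X-x^*\|^2 .$$
The assumption therefore forces $m-m_L=O(\mathrm{Lip}^2/\bar C^2)$, however small the sampling radius is. The experiments in [8], on random networks, nevertheless succeed up to $m\approx Dm_L$. Layer assignment is heuristic there for $L\le3$ and is posed as an open problem for deeper networks.

Later work analyzes the rank-one search for almost $D^2$ random components, taking the approximate subspace as given [14]. For one hidden layer, [9] identifies networks with $m\log^2m=O(D^2)$ from $O(Dm^2\log^2m)$ queries under a spectral assumption. Grohs and Trödler [11] show that regular deep tanh networks are stably determined by about twice as many generic samples as parameters. Their stability constant is not quantified, and their algorithms converge locally. Random deep networks are approximated as functions, without recovery of weights, in [4]. An extraction attack based on higher derivatives appears in [2], and [16] treats input-convex polynomial networks.

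### 1.3 Contributions of this paper

**Theorem 1.** *Fix $A,\sigma,g$ and $\delta>0$. There are constants $c,C>0$ and a randomized algorithm with the following properties. Assume (A1)–(A3) and $n\ge C$, and let $x^*$ be a deterministic point with $\|x^*\|\le\sqrt D$. The algorithm knows $g$, $n$ and $x^*$, but neither the depth nor the individual hidden widths. It evaluates $f$ at no more than*
$$(D+n)\,n^{1+\delta}$$
*points fixed in advance, tolerates an arbitrary error of size $n^{-C}$ in every value, and runs in time $n^C$. With probability at least $1-n^{-c}$ over the network and the algorithm, it returns $L$ and a list consisting of one pair $(\hat v_i,\hat\ell_i)$ for each neuron $i$ in a set $\mathcal I$, such that:*

1. *$\min_\pm\big\|\hat v_i\pm v_i(x^*)/\|v_i(x^*)\|\big\|\le n^{-c}$, and $\hat\ell_i$ is the layer of $i$;*
2. *at most $n^{1-c}$ neurons lie outside $\mathcal I$, and none does if $m_L\ge C$.*

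The admissible width thus exceeds both the empirical threshold $Dm_L$ and the dimension $D(D+1)/2$ available to a span of Hessians. For pyramidal networks the sample size drops from $O(D^2m)$ to $O(Dm^{1+\delta})$, and Proposition 12 gives a nearly matching lower bound. Layer assignment is solved at every fixed depth in this model.

Compared with [8], we need random weights and more smoothness. The recovery is approximate even for exact samples, and our exponents are far from practical.

We use derivatives of a large constant order. For a deep network these are not sums of tensor powers of the $v_i$, and the additional terms cannot be discarded as noise. We show that every term of non-negligible spectral norm belongs to a single neuron, and that these terms create no spurious rank-one tensors.

Several tools come from elsewhere. Our counting argument is a version of the trace method for graph matrices [1]. Detecting rank-one tensors by swapping indices is the idea of FOOBI [6]. Gaussian rounding under spectral constraints is due to Ma, Shi and Steurer [15]; see also [13]. Our layer assignment develops the observation in [8] that only first-layer entangled weights are independent of $x$.

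### 1.4 Organization of the paper

Section 2 computes the derivatives of the network, and Section 3 presents the algorithm. Section 4 analyzes the subspace it builds. Section 5 proves the recovery guarantees and the lower bound.

### 1.5 Notation

Constants may depend on $A,\sigma,g,\delta$, and $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-B})$ for every fixed $B$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $O(\cdot)$ in a vector or matrix identity refers to this norm.

The indices of a tensor are its *legs*. A *flattening* is the matrix obtained by dividing the legs into row and column legs. A *product tensor* is a tensor product of vectors. Running time counts arithmetic operations, singular value decompositions and evaluations of $g^{-1}$. Standard Gaussian concentration estimates are used as in [17].

## 2 Random feedforward networks and entangled weight vectors

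**Lemma 2.** *The functions $\tanh t$, $1/(1+e^{-t})$ and $\log(1+e^t)$ satisfy (A3).*

*Proof.* Only the singular value needs an argument. On each half-line $\pm t>0$, the function $g$ is an affine function plus a series $\sum_{j\ge1}c_je^{-\lambda j|t|}$ with all $c_j\ne0$. By the Cauchy–Binet and Vandermonde formulas, the minor with $r=k,\dots,2k$ is asymptotic to a nonzero multiple of $e^{-\lambda(k+1)(k+2)|t|/2}$. Since the entries are bounded, this settles large $|t|$.

If the columns $r\ge k$ failed to span $\mathbb R^{k+1}$ at some $t$, then by analyticity $g$ would solve a nontrivial linear differential equation with constant coefficients. It would then be entire, which it is not. By compactness, finitely many columns suffice on a bounded interval. ∎

Rotate the input so that $x^*\in\mathbb Re_D$, which preserves (A2). Put $x'=x^*+\rho\sqrt D\,e_{D-1}$, where $\rho$ is a small negative power of $n$ fixed in (3). We call $x^*$ and $x'$ the *base points*. Their pre-activations do not depend on the first $D-2$ rows of $W_1$.

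W.o.p. we have $\|W_\ell\|=O(1)$ for $\ell\ge2$, and $\|y^{[\ell]}\|=O(\sqrt n)$ for $\ell\ge1$ at both base points. Given the preceding layers, each pre-activation is then centered Gaussian with bounded variance. Hence, w.o.p.,
$$|z_i|\le(\log n)^{2/3}\quad\text{for all neurons and both base points.}\tag{1}$$
The lower bounds in (A3) are therefore $n^{-o(1)}$ at every $z_i$.

Fix one output neuron. Let $\Phi$ be $\sqrt n$ times its pre-activation, *viewed as a function of $z^{[1]}\in\mathbb R^{m_1}$*. From now on $\nabla$ refers to this variable. Up to an additive constant, $\Phi=\langle\theta,y^{[L-1]}\rangle$, where $\theta$ has independent centered Gaussian entries of variance $n/m_{L-1}\in[1,A]$. Define
$$p_i=\nabla z_i,\qquad b_i=\partial\Phi/\partial y_i,\qquad K_{ij}=\partial z_j/\partial y_i .$$
Thus $v_i=W_1p_i$, and $K_{ij}=0$ unless $i$ lies in an earlier layer than $j$.

A *tree of order $s$* has leaves $1,\dots,s$ and an output leaf $o$. Its other vertices, called *nodes*, have degree at least three. They are assigned to hidden layers, which increase strictly along every path towards $o$. Label each node by a neuron of its layer and take the product of:

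- $g^{(e-1)}(z_i)$ for a node of degree $e$ labeled $i$;
- $K_{ij}$ for an edge from a node labeled $i$ to the next node towards $o$, labeled $j$;
- $p_i$ in the $a$-th tensor factor if leaf $a$ is adjacent to a node labeled $i$;
- $b_i$ if $o$ is adjacent to a node labeled $i$.

The *tensor of the tree* is the sum of these products over all labelings.

**Proposition 3.** *For $s\ge2$, $\nabla^s\Phi$ is the sum of the tensors of all trees of order $s$.*

*Proof.* The case $s=2$ is the identity $\nabla^2\Phi=\sum_i g''(z_i)b_i\,p_i\otimes p_i$, as in [8, Proposition 2]. The chain rule gives $\nabla g^{(e)}(z_i)=g^{(e+1)}(z_i)p_i$ and
$$\nabla p_i=\sum_l g''(z_l)K_{li}\,p_l\otimes p_l,\qquad \nabla K_{ij}=\sum_lK_{il}g''(z_l)K_{lj}\,p_l,\qquad \nabla b_i=\sum_lK_{il}g''(z_l)b_l\,p_l .$$
So differentiation attaches a new leaf either to a node or to a new node subdividing an edge. Every tree of order $s+1$ arises exactly once in this way. ∎

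The next lemma shows that the speed at which an entangled weight turns reveals its layer.

**Lemma 4.** *The following hold w.o.p.*

*(a) At both base points, $n^{-o(1)}\le\|p_i\|=O(1)$ and $\|v_i\|_\infty=O(D^{-1/2}\log n)$ for every neuron. Given the hidden layers, each $b_i$ is centered Gaussian with variance at least $n^{-o(1)}$.*

*(b) There are numbers $1=\chi_1>\dots>\chi_{L-1}$ with $\chi_\ell-\chi_{\ell+1}\asymp\rho^2$ such that, for each $i$ in hidden layer $\ell$,*
$$\cos\angle\big(p_i(x^*),p_i(x')\big)=\chi_\ell+O(n^{-1/4}).$$

*Proof.* Mark quantities at $x'$ by a tilde, and put $a^{[\ell]}=g'(z^{[\ell]})$. In the first layer $p_i=e_i$. For $j$ in layer $\ell+1$ we have $p_j=\sum_i(W_{\ell+1})_{ij}a_ip_i$. The matrix with columns $a_ip_i$ has bounded norm and is independent of $W_{\ell+1}$. The Hanson–Wright inequality and induction give
$$\langle p_j,\tilde p_j\rangle=\prod_{s\le\ell}\frac{\langle a^{[s]},\tilde a^{[s]}\rangle}{m_s}+O(n^{-1/3}),\tag{2}$$
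and the same formula holds with two equal base points. With (1), this bounds $\|p_j\|$.

Given the preceding layers, each coordinate of $v_j$ is centered Gaussian with variance $O(1/D)$. Next, $b_i=\langle\theta,\partial y^{[L-1]}/\partial y_i\rangle$. The second vector arises from $e_i$ by successive multiplication with matrices $G_sW_s^\top$. Each $W_s$ is independent of the vector it multiplies, so w.o.p. each step preserves at least an $n^{-o(1)}$ fraction of the norm. This proves (a).

By (2), part (b) follows with $\chi_\ell=\prod_{s<\ell}\cos\angle(a^{[s]},\tilde a^{[s]})$ once these angles are shown to be of order $\rho$. Given the preceding layers, the pairs $(z_i,\tilde z_i)$ in one layer are i.i.d., with $\tilde z_i-z_i\sim\mathcal N(0,\varsigma^2)$. In the first layer $\varsigma=\rho$. Assume inductively that $\varsigma\asymp\rho$.

Fix a compact interval $I_0$ on which $g''\neq0$. Because $\tau_i$ is an independent Gaussian, both events $\{z_i\in I_0,\ \pm(\tilde z_i-z_i)\in[\varsigma,2\varsigma]\}$ have probability bounded below. W.o.p. each occurs for $\Omega(n)$ neurons. On one group $\tilde a_i/a_i\ge1+\Omega(\varsigma)$, on the other $\tilde a_i/a_i\le1-\Omega(\varsigma)$, and on both $a_i\asymp1$. Thus
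$$\min_\lambda\|\tilde a-\lambda a\|=\Omega(\varsigma\sqrt n),\qquad \|\tilde a-a\|=O(\varsigma\sqrt n),\qquad \|a\|\asymp\|\tilde a\|\asymp\sqrt n .$$
The angle is therefore of order $\rho$. The same groups give $\|\tilde y-y\|\asymp\varsigma\sqrt n$, which continues the induction. ∎

## 3 Reconstruction pipeline

Let $k=4A+1$, take $r_1$ from (A3), and set
$$\eta=\min\Big\{\frac{\delta}{2k},\frac1{r_1}\Big\},\qquad \varepsilon=n^{-\eta/2},\qquad \mu=\varepsilon^{1/12},\qquad \xi=\mu^{1/3},\qquad \rho=\xi^{1/16}.\tag{3}$$
Note that $\eta\le1/(8A)$. The first two steps below are run for each output and each base point. All outputs share the same samples.

### 3.1 Building the context

Choose the following disjoint blocks among the first $D-2$ input coordinates.

- For each $r=k,\dots,r_1$, take $r$ *column blocks* of size $\lceil n^{(1+\eta)/r}\rceil$.
- Take $k$ *row blocks* of sizes $d_1,\dots,d_k$. Here $d_2=\dots=d_k$ is the least even integer above $n^\eta\max\{1,n/D\}^{1/(k-1)}$, and $d_1$ is the largest even size that still fits.

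All blocks except the first row block have size $O(\sqrt D)$, so $d_1=D-O(\sqrt D)$. Every block has size at least $n^\eta$. The product of the row sizes is at least $n^{1+\eta}$, and so is the product of the column sizes for each $r$.

To a block of size $d$ we associate the corresponding rows of $W_1$, multiplied by $\sqrt{D/d}$. This is a $d\times m_1$ matrix with independent $\mathcal N(0,1/d)$ entries, which we call a *sketch of size $d$*. Write $\Xi_1,\dots,\Xi_k$ for the row sketches and $\Xi_{\rm row}$ for their tensor product. Define $\Xi_{{\rm col},r}$ likewise. Let $\mathsf T_r$ be $\nabla^{k+r}\Phi$ at the base point, flattened with $k$ row legs and $r$ column legs, and put
$$T_r=\Xi_{\rm row}\mathsf T_r\Xi_{{\rm col},r}^\top,\qquad T=(T_k|\cdots|T_{r_1}).$$

Up to known factors, the entries of $T$ are mixed partial derivatives in $x$ of $g^{-1}$ applied to the chosen output, with one coordinate from each block involved. We approximate them by forward differences. W.o.p. all derivatives of bounded positive order are at most $n^{O(1)}$, uniformly in $x$. By (1), applying $g^{-1}$ amplifies small errors by at most $n^{o(1)}$. A difference quotient of order $s$ with step $t$ thus has error $n^{O(1)}(t+n^{-C}t^{-s})$. Taking first $t$ to be a small enough power of $n$, and then $C$ large, gives a matrix $\widehat T$ with $\|\widehat T-T\|\le\varepsilon$. This costs $O(\max\{D,n\}\,n^{1+k\eta})$ samples.

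Let $\mathcal H=\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_k}$. Let $P$ project onto the span of the left singular vectors of $\widehat T$ with singular value at least $\mu$.

### 3.2 Weight recovery

Let $S$ be the operator on $\mathcal H\otimes\mathcal H$ that swaps the two factors $\mathbb R^{d_1}$. It fixes $u\otimes u$ for every product tensor $u$. Put $\widehat S=(P\otimes P)S(P\otimes P)$, and let $h$ be the constant of Theorem 5.

1. Find $\Sigma\succeq0$ on $\mathcal H\otimes\mathcal H$ such that $\widehat S^2\preceq\Sigma+\xi^2I$ and both partial traces of $\Sigma$ are $\preceq2hI$.
2. Draw a sufficiently large polynomial number of standard Gaussian vectors $\gamma$. Reshape each $\Sigma^{1/2}\gamma$ into a matrix on $\mathcal H$, and put its top left singular vector on a list.
3. For $\Delta=\frac1{10},\frac1{20},\frac1{40},\dots$, as long as $\Delta\ge30\xi$, replace each $\hat u$ on the list by the normalizations of the nonzero vectors
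$$(\hat u^\top\otimes I)\widehat S(\hat u\otimes\hat u)+2\Delta s .$$
Here $s$ runs through a $\frac1{50}$-net of the image of the unit ball under $(\hat u^\top\otimes I)\Sigma^{1/2}$.
4. For each $\hat u$ on the list, let $u^a$ be the top left singular vector of its flattening with the single row leg $a$. If $u=u^1\otimes\dots\otimes u^k$ satisfies $\|u-Pu\|\le50k\xi$, return $u^1$, padded with zeros to a vector in $\mathbb R^D$.

### 3.3 Weight assignment

At each base point, pool the vectors from all outputs. Keep a maximal subfamily whose pairwise inner products are at most $1/2$ in absolute value.

Retain a vector $\hat v$ found at $x^*$ if some $\hat v'$ found at $x'$ has $|\langle\hat v,\hat v'\rangle|>1/2$. Sort these overlaps in decreasing order, and cut the sequence at every gap larger than $\rho^3$. Declare the resulting groups to be layers $1,\dots,L-1$.

The entangled weights of layer $L$ are the gradients of the components of $g^{-1}\circ f$. We compute them directly from $D+1$ further samples and normalize them.

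## 4 The approximation of entangled weight subspaces

Fix an output and a base point. For a hidden neuron $i$ let
$$u_i^a=\frac{\Xi_ap_i}{\|\Xi_ap_i\|},\qquad u_i=u_i^1\otimes\dots\otimes u_i^k .$$
Thus $u_i^a$ is the normalized restriction of $v_i$ to row block $a$. On $(\mathbb R^h)^n$, let $Q_i$ project onto the $i$-th group of coordinates, and put $\Pi_0=\sum_iQ_i\otimes Q_i$.

**Theorem 5.** *There is $h=h(A)$ with the following property. Let $\kappa=n^\beta$ for any fixed $\beta>0$. W.o.p. there is a matrix $U=(U_1|\cdots|U_n)$, with $h$ columns in $\mathcal H$ for each hidden neuron, such that for all $i$:*

*(i) $\widehat T=UR+E$ with $\|U\|,\|R\|\le\kappa$ and $\|E\|\le\kappa\varepsilon$.*

*(ii) $\|(I-Q_i)U^\top UQ_i\|\le\kappa\varepsilon$.*

*(iii) $\|(I-\Pi_0)(U\otimes U)^\top S(U\otimes U)\|\le\kappa\varepsilon$.*

*(iv) Two columns of $U_i$ lie in the span of $u_i$ and*
$$\dot u_i=\sum_{a=1}^ku_i^1\otimes\dots\otimes t_i^a\otimes\dots\otimes u_i^k,\qquad t_i^a\perp u_i^a,$$
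*where either all $t_i^a$ vanish or all have norm in $[\frac12,2]$. Every other column has inner product at most $\kappa\varepsilon$ with every unit product tensor.*

*(v) $\|\widehat Tc_i-b_iu_i\|\le\kappa\varepsilon$ for some $c_i$ with $\|c_i\|\le\kappa$.*

We first prove the analogous statements for the derivatives of $\Phi$, where the ambient dimension $m_1$ is comparable to $n$. All of them follow from one counting lemma. We then show that the sketches preserve them. Only products of block sizes have to exceed $n$ in that step, which is why $D$ may be a small power of $n$.

### 4.1 A counting lemma

Condition on the hidden pre-activations at the base point, assuming that they satisfy (1). This leaves $\theta$ and the sketches independent, with their original laws. The columns of $W_2,\dots,W_{L-1}$ remain independent and Gaussian. With $y=y^{[\ell-1]}$ and $\varsigma^2=\sigma^2+\|y\|^2/m_{\ell-1}$, column $j$ of $W_\ell$ has mean and covariance
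$$\frac{z_j\,y}{m_{\ell-1}\varsigma^2},\qquad \frac{I}{m_{\ell-1}}-\frac{yy^\top}{m_{\ell-1}^2\varsigma^2}.$$
In absolute value, means are at most $n^{-1+o(1)}$, variances are $O(1/n)$, and covariances of distinct entries are at most $n^{-2+o(1)}$.

In Wick's formula, a factor therefore costs $O(n^{-1/2})$ if it is paired with the same entry, and $n^{-1+o(1)}$ otherwise. For boundedly many distinct entries $W_e$ and bounded exponents $q_e$, we obtain
$$\Big|\mathbb E\prod_eW_e^{q_e}\Big|\le n^{-\sum_e\lceil q_e/2\rceil+o(1)}.\tag{4}$$

Write $X\prec a$ if, for each fixed $q$, the conditional $L^q$ norm of $X$ is at most $n^{o(1)}a$, uniformly in the conditioning and in all indices. This relation is preserved by products, averages and maxima over polynomially many terms. It implies $|X|\le\kappa a$ w.o.p. We use two known facts.

**(H)** For polynomials of bounded degree in Gaussian variables, with values in a normed space, all $L^q$ norms with $1\le q<\infty$ are equivalent. The constants depend only on $q$ and the degree [5, Section 3.2].

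**(K)** Let $\gamma^1,\dots,\gamma^s$ be independent standard Gaussian vectors and $M_{i_1\dots i_s}$ matrices, with $s$ fixed and all dimensions polynomial in $n$. Then
$$\mathbb E\Big\|\sum\gamma^1_{i_1}\cdots\gamma^s_{i_s}M_{i_1\dots i_s}\Big\|\le O(\log^{s/2}n)\max\|M'\|.$$
The maximum runs over the $2^s$ block matrices $M'$ obtained by adjoining each $i_a$ to either the row or the column index. This is the iterated noncommutative Khintchine inequality [12], [3, Theorem 2.4].

A *diagram* is a multigraph of bounded size whose vertices are assigned to hidden layers and whose edges join consecutive layers. A *labeling* assigns to each vertex a neuron of its layer. Its *value* is the product of the network weights along the edges and of one factor per vertex, which is a bounded deterministic function of the label.

Legs may be attached to vertices. Summing values with prescribed labels at the legs gives a tensor. Contracting two legs identifies their vertices. A *conflict* of a labeling consists of two vertices with different labels and three pairwise edge-disjoint walks between them.

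**Lemma 6.** *Consider a connected diagram and a deterministic set of labelings, each of which has $t\in\{0,1,2\}$ mutually edge-disjoint conflicts. The sum of the absolute expected values of these labelings is at most $n^{1-t+o(1)}$. If the label of one vertex is prescribed, the bound is $n^{-t+o(1)}$.*

*Proof.* Group the labelings according to which vertices have equal labels. There are boundedly many groups. For one group, merge equally labeled vertices. Replace each bundle of $q$ parallel edges by $\lceil q/2\rceil$ new edges, each carrying at most two original ones.

If the resulting connected multigraph has $n_v$ vertices and $n_e$ edges, then (4) bounds the contribution of the group by $n^{n_v-n_e+o(1)}$. Prescribing a label saves a factor $n$. It remains to show that the cycle rank $n_e-n_v+1$ is at least $t$.

A bridge carries at most two original edges, so it cannot separate the ends of a conflict. This settles $t=1$. Now suppose there is exactly one cycle. The ends of any conflict then lie on it. Any two edges, one from each arc between these ends, form a separating cut and together carry at least three edges of the conflict. Hence every cycle edge carries at least one edge of the conflict, and some cycle edge carries two. A second, edge-disjoint conflict would also have to use that cycle edge, which is impossible. ∎

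By (H), the same bounds hold in the sense of $\prec$ whenever the sum of values is a nonnegative random variable. We may also allow entries of $\theta$ as vertex factors, by conditioning on $\theta$ and using $\|\theta\|_\infty\prec1$.

Call a tensor *tame* if its Frobenius norm is $\prec\sqrt n$ and each flattening with legs on both sides has norm $\prec1$. **Every connected diagram with at least one leg gives a tame tensor.** Indeed, its squared Frobenius norm and the traces $\operatorname{tr}(MM^\top)^q$ of such flattenings $M$ are given by connected diagrams. They are therefore $\prec n$ for every fixed $q$. Bounded sums and concatenations of tame tensors are tame.

### 4.2 The derivatives of $\Phi$

Expanding $p_i$, $K_{ij}$ and $b_i$ as matrix products turns each tree into a connected diagram. Its edges become paths, possibly of length zero, and $o$ becomes a leg contracted with $\theta$.

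Divide the numbered leaves into row and column leaves. Call the tree *split* if some edge has leaves of both kinds on each of its two sides. The *branches* at a node are the components left after removing it, together with their connecting edges.

**Lemma 7.** *The flattening $M$ of a split tree satisfies $\|M\|\prec n^{-1/6}$. This remains true if $o$ is absent, if some leaves carry $e_i$ instead of $p_i$, or if the bounded node factors are changed, as long as nodes have degree at least three and adjacent nodes lie in different layers.*

*Proof.* By (K), applied to $\theta$, we may treat $o$ as a further row or column leaf.

Choose a row leaf and a column leaf on one side of the splitting edge. Let $\nu$ be the node at which the paths from that edge to these leaves separate. Let $\nu'$ be the neighbour of $\nu$ towards the other side. Apart from the branch containing $\nu$, the node $\nu'$ has at least two branches, and together they contain both kinds of leaves. So we can choose a row leaf and a column leaf in different ones.

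The diagram of $\operatorname{tr}(MM^\top)^3$ is a ring of six copies of the tree, glued alternately along row and column leaves. In any copy, $\nu$ and $\nu'$ have different labels. They are joined by their own edge, by a walk through the chosen row leaves and one neighbouring copy, and by a walk through the chosen column leaves and the other neighbouring copy. The conflicts so obtained for copies 2 and 5 are edge-disjoint. Lemma 6 gives $\|M\|^6\prec1/n$. ∎

We also write $S$ for the swap of the first legs in two copies of $(\mathbb R^{m_1})^{\otimes k}$.

**Lemma 8.** *For $k\le r\le r_1$ we have $\mathsf T_r=\mathsf U\mathsf R_r+\mathsf E_r$. Here $\mathsf U=(\mathsf U_1|\cdots|\mathsf U_n)$ has $h$ columns per hidden neuron and does not depend on $r$. The tensors $\mathsf U,\mathsf R_r,\mathsf E_r$ are tame, with the column index of $\mathsf U$ counted as one leg. Moreover:*

*(a) $\|\mathsf E_r\|\prec n^{-1/6}$.*

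*(b) $\|(I-Q_i)\mathsf U^\top\mathsf UQ_i\|\prec n^{-1/2}$.*

*(c) $\|(I-\Pi_0)(\mathsf U\otimes\mathsf U)^\top S(\mathsf U\otimes\mathsf U)\|\prec n^{-1/4}$.*

*(d) Two columns of $\mathsf U_i$ are $p_i^{\otimes k}$ and $\sum_a p_i\otimes\dots\otimes\nabla b_i\otimes\dots\otimes p_i$, with $\nabla b_i$ in position $a$. Each other column is a tensor product of factors of Frobenius norm $\prec1$, one of which has a flattening of norm $\prec n^{-1/6}$.*

*(e) $\big\|\mathsf T_rp_j^{\otimes r}-\|p_j\|^{2r}\,\nabla^k[g^{(r)}(z_j)b_j]\big\|\prec n^{-1/2}$ for every hidden $j$.*

*Proof.* Let $\mathsf E_r$ be the sum over the split trees. Lemma 7 gives (a).

In any other tree, the smallest subtree containing the row leaves shares no edge with the smallest subtree containing the column leaves. Call the vertex of the former closest to the latter the *pivot*. It is a node, at least two of its branches contain row leaves, and none of these *row branches* contains a column leaf.

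The flattening of the tree is thus $\sum_i\omega_i\varrho_i^\top$. Here $i$ is the label of the pivot, $\omega_i$ is the tensor product of the row branches, and $\varrho_i$ collects everything else, including the factor at the pivot. With $i$ as a leg, both $\omega$ and $\varrho$ are connected diagrams.

Suppose that each row branch contains just one row leaf. Then each contributes $p_i$, except possibly a row branch containing $o$. Such a branch has a single node, and summing over the layer of this node gives $\nabla b_i$. The factor $\varrho_i$ depends neither on this layer nor on which row leaf lies in the branch, and all choices occur. These terms therefore combine into the two columns named in (d).

The remaining shapes of $\omega_i$ give the other columns of $\mathsf U_i$. Their number is bounded in terms of $A$, and we pad with zeros. This proves the decomposition and tameness. In the estimates below we treat each choice of shapes separately.

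*(b)* Two shapes $\omega,\omega'$ each partition the row leaves into at least two branches. Some pair of leaves is separated by both partitions. To see this, take a pair separated by the first. If the second does not separate it, take a leaf from another class of the second partition and pair it with a suitable member of the original pair.

The diagram of $\langle\omega_i,\omega'_j\rangle$ therefore has two edge-disjoint walks between the pivots, and that of its square has four. Lemma 6, with $i$ prescribed, gives $\sum_{j\ne i}\langle\omega_i,\omega_j'\rangle^2\prec1/n$.

*(c)* Let $M$ be the matrix in question. Its diagram consists of two left shapes, with pivot labels $i\ne j$, and two right shapes. Each left shape is glued to one right shape along legs $2,\dots,k$ and to the other along leg 1.

In each left shape, choose a leaf outside the branch containing leaf 1. Walk from the pivot to this leaf, continue through the attached right shape to its leaf 1, and go on to the other left pivot. The two walks are edge-disjoint. In $\operatorname{tr}(MM^\top)^2$, each of the two row indices belongs to two copies of this diagram, and these pairs of copies are disjoint. We obtain two edge-disjoint conflicts, so $\|M\|^4\prec1/n$.

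*(d)* Each branch, with pivot label prescribed, has Frobenius norm $\prec1$ by Lemma 6. Every remaining column has a branch with at least two numbered leaves. Flatten it into a matrix $B_i$ with one of these leaves as its row leg. The block-diagonal matrix $\bigoplus_iB_i$ comes from the tree made of this branch and the pivot, with one extra row leaf and one extra column leaf at the pivot, both carrying $e_i$. This tree is split, so Lemma 7 bounds $\max_i\|B_i\|$.

*(e)* By the differentiation rules in Proposition 3, the trees whose column leaves are all adjacent to one node sum to
$$\sum_i\nabla^k[g^{(r)}(z_i)b_i]\,(p_i^{\otimes r})^\top .$$
The summand $i=j$ gives the main term. In every other labeled tree, some node $\nu$ on a path between two column leaves has a label different from $j$, since adjacent nodes have different labels.

Consider the squared norm of the contribution of these labelings for one tree. Averaging over $\theta$ glues the two copies of the diagram at $o$, up to a bounded factor. They are also glued at the row leaves and at the vertex $j$ of $p_j^{\otimes r}$. Two branches at $\nu$ lead through column leaves to $j$. A third branch leads either to a column leaf or into the second copy, and from there to $j$. This is a conflict, so Lemma 6 bounds the expected squared norm by $n^{-1+o(1)}$. Now apply (H). ∎

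### 4.3 Restriction to blocks of inputs

In the next lemma, the sketches are independent of one another and of the tensors.

**Lemma 9.** *(a) Apply sketches of sizes $d_a$ to some legs of a flattening $M$. For a set $J$ of these legs, let $M_J$ be the unsketched flattening with the legs in $J$ moved to the opposite side. If $\|M_J\|\prod_{a\in J}d_a^{-1/2}\prec s$ for all $J$, then the sketched matrix has norm $\prec s$.*

*(b) Take boundedly many tame "left" and "right" tensors, each with at least one outer leg. Match the other legs of the left tensors with the other legs of the right tensors. Give each matched pair $e$ a sketch $\Xi_e$ of size $d_e=\Omega(n^\eta)$. Assume $\prod d_e=\Omega(n^{1+\eta})$ over the pairs incident to any one tensor. Let $M(\Gamma)$ be the matrix from right to left outer legs obtained by contracting each pair through a matrix $\Gamma_e$. Then*
$$\big\|M\big((\Xi_e^\top\Xi_e)_e\big)-M\big((I)_e\big)\big\|\prec\varepsilon .$$

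*Proof.* (a) Apply (K) and (H). A Gaussian entry of a sketch is indexed by a pair $(t,\alpha)$, where $t$ is the new index and $\alpha$ the old one. Placing this pair on the side of its leg keeps $\alpha$ there and produces the unit vector $d^{-1/2}\sum_te_t\otimes e_t$. Placing it on the other side moves $\alpha$ and produces $d^{-1/2}I_d$.

(b) Write $\Xi_e^\top\Xi_e=I+(\Xi_e^\top\Xi_e-I)$ and expand. In a given term, call the pairs carrying the second summand *cut*. We must bound the terms with at least one cut.

Let $\Xi_e'$ be an independent copy of $\Xi_e$. By Jensen's inequality, replacing $\Xi_e^\top\Xi_e-I$ with $\Xi_e^\top\Xi_e-\Xi_e'^\top\Xi_e'$ does not decrease moments of the norm. By rotation invariance, this difference has the law of $\Xi_e^\top\Xi_e'+\Xi_e'^\top\Xi_e$. So, at the cost of a constant, each cut pair carries $\Xi_e^\top\Xi_e'$.

Apply (K). In each resulting block matrix, both legs of every cut pair are open and are assigned to rows or columns. The pair contributes a factor $d_e^{-1/2}$ if its legs are on the same side, and $d_e^{-1}$ otherwise. What remains is a product of flattenings of the left tensors and of the right tensors, tensored with identities.

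Each of these flattenings has norm $\prec1$, unless all matched legs of the tensor are cut and assigned to the side of its outer legs. Call such a tensor *exceptional*. Its norm is $\prec\sqrt n$. A pair joining two exceptional tensors has its legs on opposite sides. Each exceptional tensor can therefore be charged $d_e^{-1/2}$ for each of its pairs, for a net contribution $\prec\sqrt n\prod d_e^{-1/2}=O(\varepsilon)$. If no tensor is exceptional, any cut pair supplies the factor $O(\varepsilon)$. ∎

### 4.4 Proof of Theorem 5

Put $U=\Xi_{\rm row}\mathsf U$, and let $R$ be the concatenation of the matrices $\mathsf R_r\Xi_{{\rm col},r}^\top$. Note that $n^{-1/6}\le\varepsilon$. Since $\beta$ is arbitrary, it suffices to prove the bounds for $T$ in place of $\widehat T$.

*(i)* Apply Lemma 9(a). A nonempty set $J$ contributes $\prec\varepsilon$. Indeed, either both sides retain a leg and tameness applies, or $J$ is an entire family of row or column legs, whose sizes have product at least $n^{1+\eta}$. The empty set contributes $\prec1$ for $U$ and $R$, and $\prec n^{-1/6}$ for $\mathsf E_r$.

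*(ii)* Lemma 9(b) gives $\|U^\top U-\mathsf U^\top\mathsf U\|\prec\varepsilon$. Combine this with Lemma 8(b).

*(iii)* Each sketch now occurs in two matched pairs, which we first separate. Let $\Lambda_a$ project onto the coordinates of $\mathcal H\otimes\mathcal H$ whose two $a$-th indices agree. Let $U^{(t)}$ consist of the rows of $U$ with $a$-th index $t$. Lemma 9(a), applied to $\sqrt{d_a}\,U^{(t)}$ with a sketch of size one on leg $a$, gives
$$\|U^{(t)}\|\prec d_a^{-1/2}+\sqrt{n/(d_1\cdots d_k)}\le2\varepsilon .$$
Consequently,
$$\|\Lambda_a(U\otimes U)\|^2=\Big\|\sum_tU^{(t)\top}U^{(t)}\otimes U^{(t)\top}U^{(t)}\Big\|\le\|U\|^2\max_t\|U^{(t)}\|^2\prec\varepsilon^2 .$$
We may thus replace $S$ by $S\prod_a(I-\Lambda_a)$. On the two $a$-th legs,
$$I-\Lambda_a=(1-1/d_a)\operatorname{avg}_J\,(2I_J)\otimes(2I_{J^c}),$$
where $J$ runs over the halves of the block and $I_J$ is the coordinate projection. For fixed halves, $\sqrt2I_J\Xi_a$ and $\sqrt2I_{J^c}\Xi_a$ are independent sketches of size $d_a/2$. Apply Lemma 9(b) to two left and two right copies of $\mathsf U$, use Lemma 8(c), and average.

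*(iv)* For the other columns, Lemmas 8(d) and 9(a) show that all sketched factors have Frobenius norm $\prec1$, and that one has a flattening of norm $\prec\varepsilon$. This bounds their inner products with unit product tensors.

For the two distinguished columns we use a standard fact: for a space of dimension at most two that is independent of $\Xi_a$, w.o.p.
$$|\langle\Xi_ap,\Xi_aq\rangle-\langle p,q\rangle|\le d_a^{-1/2}\log n\,\|p\|\|q\|\quad\text{for all }p,q\text{ in that space.}\tag{5}$$
Let $q_i$ be the component of $\nabla b_i$ orthogonal to $p_i$, rescaled to norm $\|p_i\|$ if it is nonzero. Take $t_i^a$ to be the component of $\Xi_aq_i/\|\Xi_ap_i\|$ orthogonal to $u_i^a$. The claim follows from (5).

*(v)* Put $\psi_{j,r}=\Xi_{{\rm col},r}p_j^{\otimes r}$. Apply Lemma 9(b) to $\mathsf T_r$ and the tame tensor $(p_j^{\otimes r})_j$, and use Lemma 8(e). The error vectors are independent of $\Xi_{\rm row}$, so Lemma 9(a) yields
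$$\big\|T_r\psi_{j,r}-\|p_j\|^{2r}\,\Xi_{\rm row}\nabla^k[g^{(r)}(z_j)b_j]\big\|\prec\varepsilon .$$
By the product and chain rules,
$$\nabla^k[g^{(r)}(z_j)b_j]=\sum_{s=0}^kg^{(r+s)}(z_j)\,\Omega_{j,s},$$
where $\Omega_{j,s}$ does not depend on $r$ and $\Omega_{j,k}=b_jp_j^{\otimes k}$. By (A3) and (1), there are coefficients $|\lambda_r|\le n^{o(1)}$ with $\sum_r\lambda_rg^{(r+s)}(z_j)=\mathbf 1_{s=k}$ for $0\le s\le k$. Take
$$c_j=\|\Xi_{\rm row}p_j^{\otimes k}\|^{-1}\big(\lambda_r\|p_j\|^{-2r}\psi_{j,r}\big)_r .$$
By Lemma 4(a) and (5), the normalizing factors and $\|\psi_{j,r}\|$ are at most $n^{o(1)}$. ∎

## 5 Guarantees about entangled weight recovery

Choose $\beta$ so that $\kappa^{100}=1/\mu$. Call a hidden neuron *visible*, for the given output and base point, if $|b_i|\ge\sqrt\mu$.

**Theorem 10.** *Assume the conclusions of Theorem 5.*

*(a) Every visible neuron satisfies $\|u_i-Pu_i\|\le\xi$.*

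*(b) Every unit product tensor $u$ with $\|u-Pu\|\le50k\xi$ is within $O(\xi^{1/4})$ of some $\pm u_i$.*

*(c) The algorithm of Section 3.2 runs in polynomial time. W.o.p., for every visible $i$, it accepts a product tensor within $45k\xi$ of $\pm u_i$.*

### 5.1 Preliminaries: orthogonal spaces for the neurons

We have $P=\widehat TY$ for a matrix $Y$ of norm at most $1/\mu$. Theorem 5(i) therefore gives
$$P=UB+O(\kappa\varepsilon/\mu),\qquad\|B\|\le\kappa/\mu.\tag{6}$$

**Lemma 11.** *There are mutually orthogonal projections $P_i$ of rank $h$ on $\mathcal H$ such that, with $\Pi=\sum_iP_i\otimes P_i$,*
$$\|P_iU-UQ_i\|=O(\sqrt{\kappa\varepsilon}),\qquad\|\widehat S-(P\otimes P)\Pi S(P\otimes P)\|\le\mu .$$

*Proof.* Since $\dim\mathcal H\ge hn$, we can write $U=FZ$ with an isometry $F$ and $Z=(U^\top U)^{1/2}$. Set $P_i=FQ_iF^\top$ and $Z_0=\bigoplus_i(U_i^\top U_i)^{1/2}$.

Let $e$ be a unit eigenvector of $U_i^\top U_i$ with eigenvalue $\lambda$, placed in the $i$-th group of coordinates. The inequality $(\sqrt t-\sqrt\lambda)^2\le|t-\lambda|$ and Theorem 5(ii) give
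$$\|(Z-Z_0)e\|^2\le\|(U^\top U-\lambda I)e\|\le\kappa\varepsilon .$$
Hence $\|(Z-Z_0)Q_i\|\le\sqrt{h\kappa\varepsilon}$. The first claim follows, since $Z-Z_0$ is symmetric and $Z_0$ commutes with $Q_i$.

For block-diagonal $X$ we also get $\|(Z-Z_0)X\|_F\le\sqrt{h\kappa\varepsilon}\,\|X\|_F$. Therefore $\|(Z\otimes Z-Z_0\otimes Z_0)\Pi_0\|=O(\kappa^{3/2}\sqrt\varepsilon)$. Since $Z_0\otimes Z_0$ commutes with $\Pi_0$,
$$\Pi(U\otimes U)=(U\otimes U)\Pi_0+O(\kappa^{3/2}\sqrt\varepsilon).$$
Together with (6) and Theorem 5(iii), this gives
$$\|(P\otimes P)(I-\Pi)S(P\otimes P)\|=O(\kappa^8\sqrt\varepsilon/\mu^4)=O(\kappa^8\mu^2)\le\mu.\qquad∎$$

### 5.2 Proof of Theorem 10

*(a)* We have $\|(I-P)\widehat T\|\le\mu$. Theorem 5(v) gives $|b_i|\,\|u_i-Pu_i\|\le2\kappa\mu$, and $2\kappa\sqrt\mu\le\xi$.

*(b)* Since $S$ fixes $u\otimes u$, we have $\langle u\otimes u,\widehat S(u\otimes u)\rangle=1-O(\xi)$. Lemma 11 implies
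$$\sum_i\|P_iu\|^4=\|\Pi(u\otimes u)\|^2\ge1-O(\xi).$$
As $\sum_i\|P_iu\|^2\le1$, some $i$ has $\|u-P_iu\|=O(\sqrt\xi)$. By (6) and Lemma 11,
$$u=UQ_iBu+O(\sqrt\xi)=w+w'+O(\sqrt\xi).$$
Here $w=\lambda u_i+\lambda'\dot u_i$ comes from the two distinguished columns of $U_i$, and $w'$ comes from the others.

The tensor $w$ has norm at most $\kappa^2/\mu$ and is a sum of $k+1$ orthogonal product tensors. Theorem 5(iv) gives $|\langle w',u-w\rangle|=O(\kappa^4\varepsilon/\mu^2)\le\xi$. Thus $\|w'\|^2\le\xi+O(\sqrt\xi)\|w'\|$, and so $u=w+O(\sqrt\xi)$.

If $\dot u_i=0$ we are done. Otherwise, flatten $w$ with row leg 1. The product of its two largest singular values is
$$\lambda'^2\,\|t_i^1\|\Big(\sum_{a\ge2}\|t_i^a\|^2\Big)^{1/2}\ge\lambda'^2/4 .$$
This product is $O(\sqrt\xi)$, because $u$ flattens to a rank-one matrix of norm one. Hence $\lambda'=O(\xi^{1/4})$, which proves (b).

*(c)* We follow the four steps of the algorithm.

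*Step 1.* Let $\Sigma_0=(P\otimes P)\Pi(P\otimes P)=\sum_i(PP_iP)^{\otimes2}$. Both of its partial traces are $\preceq h\sum_iPP_iP\preceq hI$. Lemma 11 gives $\widehat S^2\preceq\Sigma_0+3\mu I\preceq\Sigma_0+\xi^2I$. So every $\Sigma$ between $\Sigma_0$ and $\Sigma_0+I/\dim\mathcal H$ is feasible. The feasible set is polynomially bounded and contains a ball of inverse polynomial radius. The ellipsoid method therefore finds a feasible $\Sigma$ in polynomial time.

The constraint $\widehat S^2\preceq\Sigma+\xi^2I$ implies
$$\widehat S=\Sigma^{1/2}X_1+\xi X_2\quad\text{for some }X_1,X_2\text{ of norm at most }1.\tag{7}$$
Let $u=\pm u_i$ with $i$ visible. By (a), $\|\widehat S(u\otimes u)-u\otimes u\|\le4\xi$. Hence $\|\Sigma^{1/2}a-u\otimes u\|\le5\xi$ for some $a$ with $\|a\|\le1$.

*Step 2.* Let $Y(\gamma)$ be the reshaped vector $\Sigma^{1/2}\gamma$. The matrices $\mathbb EYY^\top$ and $\mathbb EY^\top Y$ are the partial traces of $\Sigma$. By (K), the symmetric set $\mathcal K=\{\gamma:\|Y(\gamma)\|\le t\}$ has Gaussian measure at least $1/2$ for some $t=O(\sqrt{\log n})$.

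Translating a symmetric set by a vector $s$ preserves at least the fraction $e^{-\|s\|^2/2}$ of its Gaussian measure, as follows by averaging the density at $s\pm\gamma$. Thus $\gamma\in\mathcal K+100ta$ with probability $n^{-O(1)}$. On this event,
$$\|Y(\gamma)/(100t)-uu^\top\|\le\tfrac1{100}+5\xi\le\tfrac1{50}.$$
A perturbation of norm $\vartheta\le1/50$ moves the top left singular vector of a rank-one matrix of norm one by at most $\sqrt2\vartheta/(1-\vartheta)\le1.5\vartheta$, up to sign. After polynomially many draws, w.o.p. the list contains a vector within $1/10$ of $\pm u_i$ for every visible $i$.

*Step 3.* Suppose $\|\hat u-u\|\le\Delta$ with $30\xi\le\Delta\le1/10$. Then $\|u\otimes u-\hat u\otimes\hat u\|\le2\Delta$. By (7), for some $a'$ with $\|a'\|\le1$,
$$\big\|\langle\hat u,u\rangle u-(\hat u^\top\otimes I)\widehat S(\hat u\otimes\hat u)-2\Delta(\hat u^\top\otimes I)\Sigma^{1/2}a'\big\|\le5\xi .$$
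So one of the new vectors is within $\Delta/25+5\xi$ of $\langle\hat u,u\rangle u$. After normalization it is within $2(\Delta/25+5\xi)/0.99\le\Delta/2$ of $u$.

The matrix $(\hat u^\top\otimes I)\Sigma^{1/2}$ has squared Frobenius norm at most $2h$. Its ellipsoid thus has $O(h)$ semi-axes longer than $1/100$, and none longer than $\sqrt{2h}$. A grid along these axes gives a net of constant size. There are $O(\log n)$ rounds, so the list stays polynomial. At the end it contains a vector within $30\xi$ of $u$.

*Step 4.* By the perturbation bound of Step 2, the factors extracted from this vector are within $45\xi$ of the $\pm u_i^a$. Their product is within $45k\xi$ of $\pm u_i$, and it passes the test by (a). ∎

### 5.3 Proof of Theorem 1

W.o.p. Lemma 4 and Theorems 5 and 10 hold for all outputs and both base points. The bounds on samples, precision and time follow from Section 3.1 and Theorem 10(c).

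*Accuracy.* For a product $u$ of unit vectors, $|\langle u^1,u_i^1\rangle|\ge|\langle u,u_i\rangle|$. So every vector returned in Section 3.2 is within $O(\xi^{1/4})=O(\rho^4)$ of some $\pm u_i^1$, and every visible neuron is represented. Only $O(\sqrt D)$ coordinates lie outside the first row block. By Lemma 4(a) and (5), padding $u_i^1$ with zeros gives $v_i/\|v_i\|$ up to an error $D^{-1/4}n^{o(1)}\le\rho^4$.

The same two facts give $\|v_i\|\ge n^{-o(1)}$ for output neurons. Finite differences therefore recover their directions to the required accuracy.

*Matching and layers.* Lemma 8(b), applied to the columns $p_i^{\otimes k}$, gives $|\langle p_i,p_j\rangle|^k\prec n^{-1/2}$ for $i\neq j$. By Lemma 4 and (5), vectors representing different hidden neurons have inner product $o(1)$, also across the two base points. Pruning thus leaves exactly one vector for each represented neuron, and the matching is correct.

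A matched neuron of layer $\ell$ has overlap $\chi_\ell+O(\rho^4)$, whereas consecutive $\chi_\ell$ differ by $\Omega(\rho^2)$. Cutting at gaps larger than $\rho^3$ therefore gives the correct layers and depth, provided every hidden layer is represented.

*Coverage.* Given the hidden layers, the values of $b_i$ for different outputs are independent. By Lemma 4(a), each is smaller than $\sqrt\mu$ in absolute value with probability at most $\sqrt\mu\,n^{o(1)}\le\xi$. A neuron can be missed only if, at one of the base points, it is invisible for all outputs. The expected number of such neurons is at most $2n\xi^{m_L}$.

By Markov's inequality, at most $n\sqrt\xi$ neurons are missed, except with probability $2\sqrt\xi$. Since $n\sqrt\xi<n/A$, every hidden layer is then represented. If $m_L$ exceeds a constant for which $\xi^{m_L}\le n^{-2}$, no neuron is missed, except with probability $2/n$. ∎

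### 5.4 A lower bound on the number of samples

**Proposition 12.** *Assume (A1) and (A2), let $g$ be bounded, and fix $C>0$. Consider any algorithm, possibly adaptive and computationally unbounded, that tolerates errors $n^{-C}$ and returns at most $2n$ unit vectors. Suppose that, with probability at least $1/2$, half of the normalized columns of $W_1$ are within $1/2$ of a returned vector, up to sign. Then its sample budget is $N=\Omega(Dn/(m_L\log n))$.*

*Proof.* Round all answers to multiples of $n^{-C-1}$, and fix the internal randomness so that the success probability remains at least $1/2$. The algorithm can then return only $n^{O(m_LN)}$ different lists. The normalized columns of $W_1$ are independent and uniform on the sphere. By the standard bound for spherical caps, a fixed list succeeds with probability at most
$$2^{m_1}\big(4ne^{-\Omega(D)}\big)^{m_1/2}=e^{-\Omega(Dn)}.$$
A union bound over the lists proves the claim. ∎

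Pyramidal networks satisfy $n\le AD$. For them, with $g$ and $m_L$ bounded, Theorem 1 is thus optimal up to a factor $O(n^\delta\log n)$.

## 6 Conclusion and outlook

In Gaussian networks of fixed depth and any polynomial width, the entangled weights and their layers can be approximated in polynomial time from nonadaptive samples of inverse polynomial precision. With at least two hidden layers, the number of samples exceeds the number of connections only by a factor $O(n^\delta)$.

Two questions remain open here. The first is whether the error $n^{-c}$ can be driven to zero with the same number of samples. The second is the network completion step of [8], that is, the provable recovery of the remaining scalings and shifts. For non-pyramidal networks, completion must also recover the inner weight matrices, which the entangled weights at one point no longer determine.

## References

[1] K. Ahn, D. Medarametla, A. Potechin. Graph matrices: norm bounds and applications. arXiv:1604.03423.

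[2] R. Asselineau, P. Derbez, P.-A. Fouque, B. Minaud. Cryptanalytic extraction of deep neural networks with non-linear activations. IACR ePrint 2026/253.

[3] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[4] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.

[5] V. H. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[6] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Trans. Signal Process.* 55, 2007.

[7] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.

[8] C. Fiedler, M. Fornasier, T. Klock, M. Rauchensteiner. Stable recovery of entangled weights: towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150.

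[9] M. Fornasier, T. Klock, M. Mondelli, M. Rauchensteiner. Finite sample identification of wide shallow neural networks with biases. arXiv:2211.04589.

[10] M. Fornasier, T. Klock, M. Rauchensteiner. Robust and resource efficient identification of two hidden layer neural networks. arXiv:1907.00485.

[11] P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[12] U. Haagerup, G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.* 71, 1993.

[13] S. B. Hopkins, T. Schramm, J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. arXiv:2203.02790.

[14] J. Kileel, T. Klock, J. M. Pereira. Landscape analysis of an improved power method for tensor decomposition. arXiv:2110.15821.

[15] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. arXiv:1610.01980.

[16] J. Tang, Q. Chen, S. Ding, C. Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999.

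[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
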